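# Recursive Variance Reduction for Distributions: The Optimal Complexity of Non-Convex Compositional Optimization Beyond the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic compositional optimization, the outer function sees a random inner map only through its mean. Recursive variance reduction then finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-3})$ Incremental First-order Oracle (IFO) calls, as if there were no composition. Risk measures and transport losses, however, depend on the entire distribution. We determine, up to logarithmic factors, the IFO complexity of minimizing $f(\mathrm{Law}(g_w(x)))$, where $g_w$ is a smooth random map into $\mathbb R^l$ and $f$ is any Lipschitz functional that is smooth, weakly convex or weakly concave. The complexity is $\varepsilon^{-5}$ for $l\le3$ and $\varepsilon^{-l-3/2}$ for $l\ge4$. The upper bound comes from a recursive estimator of the distribution itself and does not depend on the dimension of $x$. The lower bound holds for all randomized algorithms, even when $f$ is known, smooth and convex. In particular, the optimal rate for general Lipschitz law-invariant convex risk measures of a non-convex loss is $\varepsilon^{-5}$.

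## 1 Introduction

This paper studies the *distributional* compositional problem

$$\min_{x\in\mathbb R^d}\ \big\{\Phi(x)\equiv f(\mu_x)\big\},\qquad \mu_x=\mathrm{Law}\big(g_w(x)\big).\tag{1}$$

Here $w$ is random, each $g_w:\mathbb R^d\to\mathbb R^l$ is smooth and possibly non-convex, and $f$ is a given functional of probability measures. Three families of problems have this form.

- **Functions of the mean.** The choice $f(\mu)=F(\int y\,d\mu)$ gives the classical problem $\min_xF(\mathbb E\,g_w(x))$ of Wang et al. (2017).

- **Risk-averse learning and portfolio management.** Here $l=1$, $g_w(x)$ is a loss, and $f$ is a law-invariant convex risk measure. Examples are conditional value-at-risk (CVaR), spectral risk measures, expectiles, and worst cases over families of these.

- **Distribution matching.** Here $g_w(x)$ is the output of a generator or an embedding with parameter $x$. The functional $f$ is the squared Wasserstein distance to a target, or an interaction energy.

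For smooth functions of the mean, the SARAH-Compositional method of Yuan, Lian and Liu (2019) has IFO complexity $\mathcal O(\varepsilon^{-3})$. This is the rate of ordinary stochastic optimization under mean-squared smoothness. Their first application, mean–variance portfolio selection, fits the model because it involves only two moments. A general risk measure does not reduce to a fixed list of moments. They also name non-smooth objectives and lower bounds as open directions.

We ask what composition costs when the outer function may use the whole distribution. The answer is $\widetilde\Theta(\varepsilon^{-p_l})$ IFO calls, where

$$p_l=\max\{5,\ l+3/2\}.$$

Thus the $\varepsilon^{-3}$ rate fails even for a scalar loss and a smooth convex risk measure. Smoothness of $f$ does not improve the worst-case exponent, and no single polynomial rate holds for all $l$. Table 1 compares the rates.

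| Outer function | Source | IFO complexity |
|---|---|---|
| Smooth function of the mean | Yuan et al. (2019); Zhang and Xiao (2021) | $\mathcal O(\varepsilon^{-3})$ |
| Convex Lipschitz function of the mean | Tran-Dinh et al. (2020); Zhang and Xiao (2022) | $\mathcal O(\varepsilon^{-5})$ |
| **Functional of the law, $l\le3$** | **this work** | $\widetilde\Theta(\varepsilon^{-5})$ |
| **Functional of the law, $l\ge4$** | **this work** | $\widetilde\Theta(\varepsilon^{-l-3/2})$ |

*Table 1: Online non-convex compositional optimization. The last two rows hold for smooth and for non-smooth $f$.*

**Related Works** Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). Our estimator borrows nested reference points from Zhou et al. (2018) and first-order corrections of inner values from Zhang and Xiao (2022). These works estimate vectors and matrices. Their analyses do not transfer to measures, because $y\mapsto\delta_y$ is not a smooth map in the norm that controls $f$.

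Particular risk measures have been treated through their structure. Examples are CVaR through an auxiliary variable (Rockafellar and Uryasev, 2000), nested moment functionals (Dentcheva et al., 2017), and spectral risks of convex losses (Mehta et al., 2023). Leqi et al. (2022) prove uniform convergence for general risk functionals. Chizat et al. (2020) use the entropy of convex functions to estimate squared Wasserstein distances, and Niles-Weed and Rigollet (2022) prove dimension-dependent lower bounds for estimating Wasserstein distances. Stochastic optimization over the measure itself (Oprea et al., 2026) is a different problem. We know of no earlier complexity characterization for (1).

Chains of hidden directions go back to Carmon et al. (2020), and noise confined to the current link to Arjevani et al. (2023). Gated stages with one hidden vector each appear in Peng et al. (2026). Wu et al. (2026) separate a long descent from a bounded frontier term. Our lower bound uses these ideas. Its new feature is that each direction is stored in the shape of $\mu_x$, where a smooth convex functional can read it but a small sample cannot.

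**Contributions** First, we give an algorithm, SARAH-Distributional, that solves (1) with $\widetilde{\mathcal O}(\varepsilon^{-p_l})$ IFO calls and queries each sample at no more than two points. Its analysis rests on an entropy bound for short increments of convex functions (Lemma 12). Second, we prove a matching lower bound for all randomized algorithms, including those that reuse samples arbitrarily often.

**Notational Conventions** The norm $\|\cdot\|$ is the Euclidean or operator norm, $B(x,r)$ is a closed ball, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Random elements are realized on $[0,1]$ with Lebesgue measure, and we write $f(X)$ for $f(\mathrm{Law}\,X)$. On this space the Wasserstein distance satisfies
$$W_p(\mathrm{Law}\,X,\nu)=\inf\{\|X-Z\|_p:Z\sim\nu\}.$$

A function is *$L$-weakly convex* if adding $\frac L2\|\cdot\|^2$ makes it convex, and *$L$-weakly concave* if its negative is $L$-weakly convex. A continuous function on a Hilbert space has both properties exactly when its gradient is $L$-Lipschitz. *Entropy* means the logarithm of a covering number.

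Constants $c,C>0$ may depend on $l$ and on the parameters in Assumptions 2–4, but never on $d$ or $\varepsilon$. Tildes hide powers of $\log(1/\varepsilon)$.

**Organization** §2 gives the assumptions and the algorithm. §3 states the upper and lower bounds, and §4 concludes. The theorems are proved in §A and the auxiliary lemmas in §B.

## 2 SARAH for Distributional Compositional Optimization

Let $\Omega\subseteq\mathbb R^l$ be a closed convex set that contains all values $g_w(x)$. It may be all of $\mathbb R^l$. The functional $f$ is defined on compactly supported probability measures on $\Omega$ and is known to the algorithm. The inner maps are accessed as follows.

**Definition 1 (IFO).** There is an unobserved i.i.d. sequence $w_1,w_2,\dots$. On input $(i,x)$, the oracle returns $[g_{w_i}(x),\partial g_{w_i}(x)]$.

**Assumption 2 (Finite gap).** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

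**Assumption 3 (Inner maps).** Let $g=\mathbb E\,g_w$. For all $w,x,x'$,
$$\|\partial g_w(x)\|\le M_g,\qquad \|\partial g_w(x)-\partial g_w(x')\|\le L_g\|x-x'\|,\qquad \|g_w(x)-g(x)\|\le\sigma .$$

**Assumption 4 (Outer functional).** For bounded $\Omega$-valued random vectors,
$$|f(X)-f(X')|\le M_f\|X-X'\|_1.$$
Moreover, $X\mapsto f(X)$ is either $L_f$-weakly convex or $L_f$-weakly concave with respect to $\|\cdot\|_2$.

We call $f$ *smooth* if, in addition, $\Omega=\mathbb R^l$ and $X\mapsto f(X)$ has an $L_f$-Lipschitz gradient on $L^2$.

Assumption 4 covers every $L^1$-Lipschitz law-invariant convex risk measure. On bounded $\Omega$ it also covers $W_2^2(\cdot,\nu)$ for $\nu$ supported in $\Omega$. Indeed, $W_2^2(\mathrm{Law}\,X,\nu)=\inf_{Z\sim\nu}\|X-Z\|_2^2$ is $2$-weakly concave.

Put $L_\Phi=M_fL_g+M_g^2L_f$. One accuracy criterion serves all cases.

**Definition 5 ($\varepsilon$-accurate solution).** A point $x$ is $\varepsilon$-accurate if there is $0<r\le\varepsilon/L_\Phi$ such that $\Phi(x')\ge\Phi(x)-\varepsilon r/2$ for all $x'\in B(x,r)$.

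This criterion implies the usual ones, including the Moreau envelope criterion of Davis and Drusvyatskiy (2019).

**Lemma 6.** Suppose Assumptions 3 and 4 hold and $x$ is $\varepsilon$-accurate.

1. If $f$ is weakly concave, then $\Phi$ is $L_\Phi$-weakly concave and all its supergradients at $x$ have norm at most $\varepsilon$. In particular, $\|\nabla\Phi(x)\|\le\varepsilon$ when $f$ is smooth.
2. If $f$ is weakly convex, then $\Phi$ is $L_\Phi$-weakly convex, and the envelope $\min_y\{\Phi(y)+L_\Phi\|y-x\|^2\}$ has gradient norm at most $2\varepsilon$ at $x$.

We next identify the norm in which $\mu_x$ should be tracked. Let $\mathcal V$ be the set of convex $1$-Lipschitz functions on $\mathbb R^l$. For a compactly supported signed measure $\alpha$ of total mass zero, define
$$\|\alpha\|_{\rm cx}=\sup_{\phi\in\mathcal V}\Big|\int\phi\,d\alpha\Big|.$$

**Lemma 7.** Under Assumption 4, if $\mu$ and $\nu$ are supported in a common ball of radius $R$, then
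$$|f(\mu)-f(\nu)|\le(M_f+2L_fR)\,\|\mu-\nu\|_{\rm cx}.$$

The algorithm has levels $j=0,\dots,J$. Level $j$ holds a reference point $\bar x_j$ and a batch $\mathcal S_j$, both renewed every $2^j$ steps. Write
$$\ell^j_w(x)=g_w(\bar x_j)+\partial g_w(\bar x_j)(x-\bar x_j).$$
At step $t$ we estimate $\mu_x$ by the signed measure
$$\hat\mu_t(x)=\frac1{|\mathcal S_J|}\sum_{w\in\mathcal S_J}\delta_{\ell_w^J(x)}+\sum_{j<J}\frac1{|\mathcal S_j|}\sum_{w\in\mathcal S_j}\Big(\delta_{\ell_w^j(x)}-\delta_{\ell_w^{j+1}(x)}\Big).\tag{2}$$

Since $f$ is not defined on signed measures, we use a Lipschitz extension. Put $R=2\sigma+M_g$ and $\Lambda=M_f+2L_fR$. Let $\mathcal B_t$ be the ball of radius $R$ around one observed value $g_w(x_t)$. It supports $\mu_x$ for every $x\in B(x_t,1)$. Define
$$\hat\Phi_t(x)=\inf_\nu\big\{f(\nu)+\Lambda\|\hat\mu_t(x)-\nu\|_{\rm cx}\big\},\tag{3}$$
where $\nu$ ranges over probability measures on $\Omega\cap\mathcal B_t$.

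> **Algorithm 1: SARAH-Distributional**
>
> **Input:** $x_0,\varepsilon,r,J,S,T$.
>
> For $t=0,\dots,T-1$:
>
> 1. For $j=J,J-1,\dots,0$, if $2^j$ divides $t$: set $\bar x_j=x_t$ and draw a fresh batch $\mathcal S_j$ of size $2^jS$. Query it at $\bar x_j$ and, if $j<J$, at $\bar x_{j+1}$.
> 2. Let $x_{t+1}$ minimize $\hat\Phi_t$ over $B(x_t,r)$.
> 3. If $\hat\Phi_t(x_t)-\hat\Phi_t(x_{t+1})\le\varepsilon r/4$, return $x_t$.
>
> Return $x_T$.

## 3 Convergence Rate Analysis

Let $q=(p_l-1)/2=\max\{2,\ l/2+1/4\}$. We use the parameters
$$r=\frac{\varepsilon}{16\max\{L_\Phi,\Lambda L_g\}},\qquad J=\lfloor\log_2(1/r)\rfloor,\qquad T=\Big\lfloor\frac{8\Delta}{\varepsilon r}\Big\rfloor+1,$$
$$\delta=\frac{\varepsilon^2}{\log^2(1/\varepsilon)},\qquad S=\big\lceil r\delta^{-q}\log^3(1/\delta)\big\rceil.\tag{4}$$

**Theorem 8 (Upper bound).** Suppose Assumptions 2–4 hold and $\varepsilon\le c$. With parameters (4), Algorithm 1 returns an $\varepsilon$-accurate solution with probability at least $1-\varepsilon$. It makes
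$$\mathcal O\big(\varepsilon^{-p_l}\log^{p_l+3}(1/\varepsilon)\big)$$
IFO calls.

Step 2 uses no oracle calls, but we do not claim that it is computationally cheap. For smooth $f$ it can be replaced by a gradient step, as follows.

Let $\nu_t$ minimize $\|\hat\mu_t(x_t)-\nu\|_{\rm cx}$ over probability measures on a $\delta$-net of $\mathcal B_t$. This is a convex program of size polynomial in $1/\varepsilon$, because a convex function enters only through its values and subgradients at the atoms. For $X\sim\nu_t$, the gradient of $f$ has the form $\nabla f(X)=v_t(X)$ (Lemma 13). Let $[y]$ denote an atom of $\nu_t$ nearest to $y$. With a fresh batch $\mathcal S$ of size $\lceil\varepsilon^{-2}\log^2(1/\varepsilon)\rceil$, put
$$\boldsymbol F_t=\frac1{|\mathcal S|}\sum_{w\in\mathcal S}\partial g_w(x_t)^\top v_t\big([g_w(x_t)]\big).$$

**Corollary 9 (Gradient steps, smooth case).** In the setting of Theorem 8, let $f$ be smooth. Replace Steps 2–3 by the following rule: return $x_t$ if $\|\boldsymbol F_t\|\le\varepsilon/2$, and otherwise set $x_{t+1}=x_t-r\boldsymbol F_t/\|\boldsymbol F_t\|$. Then the output satisfies $\|\nabla\Phi(\widetilde x)\|\le\varepsilon$ with probability at least $1-\varepsilon$, and the IFO bound is unchanged.

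The exponent $p_l$ cannot be improved.

**Theorem 10 (Lower bound).** Fix $l\ge1$ and positive $\Delta,M_f,L_f,M_g,L_g,\sigma$. For every $\varepsilon\le c$ there are a dimension $d=\widetilde{\mathcal O}(\varepsilon^{-3/2})$ and a smooth convex $f$ satisfying Assumption 4 with the following property. For every randomized algorithm that makes at most
$$\varepsilon^{-p_l}/\log^C(1/\varepsilon)$$
IFO calls, there are inner maps satisfying Assumptions 2 and 3 on which its output obeys
$$\mathbb P\big(\|\nabla\Phi(\widetilde x)\|>\varepsilon\big)\ge9/10 .$$
When $l=1$, a positive multiple of $f$ is monotone and cash-additive, and hence is a law-invariant convex risk measure.

The following heuristic, which the proofs do not use, explains the exponent. Features of $\mu_x$ at spatial scale $s\in[\varepsilon,1]$ must be resolved until they affect $f$ by less than $\varepsilon^2$. This takes $s^{4-l}\varepsilon^{-4}$ samples. A linearized sample stays accurate at scale $s$ while $x$ travels a distance $\sqrt s$, and the optimization path has length $1/\varepsilon$. Scale $s$ therefore costs $s^{7/2-l}\varepsilon^{-5}$ calls. The coarsest scale dominates for $l\le3$, and the finest for $l\ge4$.

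## 4 Conclusion

Non-convex optimization of a general functional of a distribution on $\mathbb R^l$ has IFO complexity $\widetilde\Theta(\varepsilon^{-\max\{5,\,l+3/2\}})$. The exponent is the same for smooth convex, weakly convex and weakly concave functionals, and one algorithm attains it in all these cases.

The result is a worst-case statement for a known $f$ and bounded noise. Individual functionals can be easier. The finite-sum case, unbounded noise, and a computationally efficient version of Step 2 for non-smooth $f$ remain open.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
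- R. Carmona, F. Delarue. *Probabilistic Theory of Mean Field Games with Applications I*. Springer, 2018.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- D. Dentcheva, S. Penev, A. Ruszczyński. Statistical estimation of composite risk functionals and risk optimization problems. *Ann. Inst. Statist. Math.*, 2017.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
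- L. Leqi, A. Huang, Z. Lipton, K. Azizzadenesheli. Supervised learning with general risk functionals. *ICML*, 2022.
- J. Massey. Minimal codewords and secret sharing. *6th Joint Swedish–Russian Workshop on Information Theory*, 1993.
- R. Mehta, V. Roulet, K. Pillutla, L. Liu, Z. Harchaoui. Stochastic optimization for spectral risk measures. *AISTATS*, 2023.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- M. Oprea, Q. Li, Y. Yang. Stochastic gradient descent over P2. arXiv:2609.13343, 2026.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
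- Q. Tran-Dinh, N. Pham, L. Nguyen. Stochastic Gauss–Newton algorithms for nonconvex compositional optimization. *ICML*, 2020.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent. *Math. Program.*, 2017.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638, 2026.
- H. Yuan, X. Lian, J. Liu. Stochastic recursive variance reduction for efficient smooth non-convex compositional optimization. arXiv:1912.13515, 2019.
- J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.
- J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.*, 2022.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

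## A Detailed Analysis of Convergence Theorems

Both upper bounds follow from one tracking estimate, which is proved in §A.2.

**Lemma 11 (Tracking the distribution).** Run Step 1 of Algorithm 1 with parameters (4) and $\varepsilon\le c$. Suppose each $x_{t+1}\in B(x_t,r)$ is determined by the samples drawn so far. Then, with probability at least $1-\varepsilon/2$, for all $t<T$ and all $x\in B(x_t,r)$,
$$\|\hat\mu_t(x)-\mu_x\|_{\rm cx}\le\frac{L_g}2\|x-x_t\|^2+\frac{C\varepsilon^2}{\log(1/\varepsilon)}.$$

### A.1 Proof of Theorem 8

Take $\nu=\mu_x$ in (3) for an upper bound, and use Lemma 7 for a lower bound. This gives
$$|\hat\Phi_t(x)-\Phi(x)|\le\Lambda\|\hat\mu_t(x)-\mu_x\|_{\rm cx}\qquad\text{on }B(x_t,r).$$
Since $\Lambda L_gr^2/2\le\varepsilon r/32$, the right side is at most $\varepsilon r/16$ on the event of Lemma 11, for small $\varepsilon$.

If Step 3 returns $x_t$, then
$$\Phi(x_t)-\min_{B(x_t,r)}\Phi\le3\varepsilon r/8,$$
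so $x_t$ is $\varepsilon$-accurate. Otherwise $\Phi(x_{t+1})\le\Phi(x_t)-\varepsilon r/8$. By Assumption 2, this cannot happen $T$ times.

The number of calls is at most
$$\sum_{j=0}^J2\cdot2^jS\,\lceil T/2^j\rceil\le2S(J+1)T+4S/r=\mathcal O\big(\varepsilon^{-1-2q}\log^{2q+4}(1/\varepsilon)\big).$$
Since $1+2q=p_l$, the theorem follows. ∎

### A.2 Proof of Lemma 11

The main ingredient shows that short increments of convex functions form a smaller class than the functions themselves.

**Lemma 12 (Entropy of short increments).** Let $Q\subset\mathbb R^l$ be a cube of side at most $C$, and let $s>0$ and $0<\gamma\le1$. Consider the functions
$$(y,y')\mapsto\phi(y)-\phi(y'),\qquad\phi\in\mathcal V,$$
on $\{(y,y')\in Q^2:\|y-y'\|\le s\}$. Their sup-norm entropy at scale $\gamma$ is at most
$$C\sqrt s\,\gamma^{-l/2-1/4}\log(2/\gamma).$$

We also use two standard inequalities (Wainwright, 2019, Chapter 5).

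- *Sudakov.* The image of a Euclidean ball of radius $\rho$ under a matrix $A$ has entropy at most $C\rho^2\|A\|_F^2/\gamma^2$ at scale $\gamma$.
- *Dudley.* Let a function class contain $0$, be bounded by $b$, and have entropy at most $\mathsf H(\gamma)$ in $L^2(P_N)$ for every $N$-point empirical measure $P_N$. Then
$$\mathbb E\sup|P_N-P|\le C\delta+CN^{-1/2}\int_\delta^{\max\{b,\delta\}}\sqrt{\mathsf H(\gamma)}\,d\gamma .$$

**(i) Decomposition.** Put $r_j=2^jr\le1$, and note that $r_J>1/2$. For the analysis only, define $\ell_w^{J+1}\equiv g(\bar x_J)$.

While a batch $\mathcal S_j$ is in use, its reference points do not change and $B(x_t,r)\subseteq B(\bar x_j,r_j)$. Let $P_N$ be the empirical measure of this batch, where $N=2^jS$, and let $P$ be the law of $w$. Define
$$E_j=\sup_{x\in B(\bar x_j,r_j)}\ \sup_{\phi\in\mathcal V}\Big|(P_N-P)\big[\phi(\ell_w^j(x))-\phi(\ell_w^{j+1}(x))\big]\Big|.$$
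If we replace each empirical average in (2) by an expectation, the sum telescopes to $\mathrm{Law}(\ell_w^0(x))$. Since $\bar x_0=x_t$,
$$\|\hat\mu_t(x)-\mu_x\|_{\rm cx}\le\frac{L_g}2\|x-x_t\|^2+\sum_{j=0}^JE_j.\tag{5}$$

**(ii) Entropy of one level.** Condition on the past at the moment $\mathcal S_j$ is drawn. This fixes its reference points.

For $j<J$ we have $\|\bar x_j-\bar x_{j+1}\|\le r_j$. Comparing both linearizations with $g_w(x)$ gives
$$\|\ell_w^j(x)-\ell_w^{j+1}(x)\|\le Cr_j^2\qquad\text{on }B(\bar x_j,r_j).\tag{6}$$
For $j=J$ the left side is at most $\sigma+M_g$, so (6) still holds. All these points lie in a cube of side $C$ around $g(\bar x_j)$.

Stack the matrices $\partial\ell_w^j$ and $\partial\ell_w^{j+1}$ for $w\in\mathcal S_j$, and divide by $\sqrt N$. The resulting matrix $A$ has $\|A\|_F^2\le2lM_g^2$. Changing $x$ to $x'$ changes the function inside $E_j$ by at most $\sqrt2\|A(x-x')\|$ in $L^2(P_N)$.

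We therefore cover $x$ by Sudakov's inequality, and then cover $\phi$ by Lemma 12 with $s=Cr_j^2$. For $\gamma\le1$ this gives
$$\mathsf H(\gamma)\le Cr_j^2\gamma^{-2}+Cr_j\gamma^{-l/2-1/4}\log(2/\gamma)\le Cr_j\gamma^{-q}\log(2/\gamma).$$

**(iii) Concentration.** We have $r_j/N=r/S$ and $q\ge2$. Dudley's inequality and (4) yield
$$\mathbb EE_j\le C\delta+C\sqrt{r/S}\;\delta^{1-q/2}\log^{3/2}(1/\delta)\le C\delta .$$
By (6), the functions inside $E_j$ are bounded by $Cr_j^2$. The bounded differences inequality gives
$$\mathbb P(E_j>\mathbb EE_j+\delta)\le\exp(-cN\delta^2/r_j^4)\le\exp\big(-c\log^3(1/\delta)\big).$$
At most $T(J+1)$ batches are drawn. So for small $\varepsilon$, all of them satisfy $E_j\le C\delta$ with probability at least $1-\varepsilon/2$. Finally, $(J+1)\delta\le C\varepsilon^2/\log(1/\varepsilon)$, and (5) proves the lemma. ∎

### A.3 Proof of Corollary 9

The next lemma is a special case of a known regularity property of derivatives with respect to a measure (Carmona and Delarue, 2018, Chapter 5).

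**Lemma 13.** Let $F:L^2\to\mathbb R$ be law-invariant with $L$-Lipschitz gradient, and let $X$ take finitely many values. Then $\nabla F(X)=v(X)$ for an $L$-Lipschitz map $v$ on the atoms of $X$. The map $v$ depends only on the law of $X$.

Work on the event of Lemma 11. Rounding $\mu_{x_t}$ to the net moves it by at most $\delta$ in $\|\cdot\|_{\rm cx}$. Hence
$$\|\nu_t-\mu_{x_t}\|_{\rm cx}\le2\|\hat\mu_t(x_t)-\mu_{x_t}\|_{\rm cx}+\delta=o(\varepsilon^2).$$
Apply Lemma 7 to $W_2^2(\cdot,\mu_{x_t})$ on $\mathcal B_t$, with Lipschitz constant $4R$ and weak concavity constant $2$. This gives $W_2(\nu_t,\mu_{x_t})=o(\varepsilon)$.

Couple $Y=g_w(x_t)$ optimally with $X\sim\nu_t$. Since $\|[Y]-X\|\le2\|Y-X\|$, Lemma 13 gives
$$\|v_t([Y])-\nabla f(Y)\|_2\le\|v_t([Y])-v_t(X)\|_2+\|\nabla f(X)-\nabla f(Y)\|_2\le3L_fW_2(\nu_t,\mu_{x_t}).$$
By the chain rule, $\nabla\Phi(x_t)=\mathbb E[\partial g_w(x_t)^\top\nabla f(Y)]$. So $\boldsymbol F_t$ has conditional bias $o(\varepsilon)$.

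The summands of $\boldsymbol F_t$ have norm at most $M_gM_f$, so its expected distance from its conditional mean is also $o(\varepsilon)$. By bounded differences and a union bound, $\|\boldsymbol F_t-\nabla\Phi(x_t)\|\le\varepsilon/8$ for all $t$, outside a further event of probability at most $\varepsilon/2$.

At termination, $\|\nabla\Phi(x_t)\|\le5\varepsilon/8$. Every other step decreases $\Phi$ by at least $3\varepsilon r/8-L_\Phi r^2/2\ge\varepsilon r/4$, so termination occurs before step $T$. The extra batches cost $\widetilde{\mathcal O}(\varepsilon^{-4})$ calls. ∎

### A.4 Proof of Theorem 10

It suffices to build instances whose six parameters are bounded in terms of $l$ alone. To reach any prescribed parameters, replace $g_w$ by $bg_w$ and $f$ by $b'f(\cdot/b)$, choosing first $b$ and then $b'$ small. This changes $\varepsilon$ by a constant factor.

The instance has $T$ stages, each with a hidden direction $u_j$. Completing stage $j-1$ writes $u_j$ into the distribution $\mu_x$. The functional $f$ reads it and pushes an auxiliary variable toward $u_j$. This in turn starts stage $j$. All notation below is local to the lower bound.

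**(i) Parameters.** We use the secret-sharing scheme of Massey (1993).

**Lemma 14.** For all large $m$ there are sets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^m$ with two properties.

- Every element of $\mathcal C_+$ differs from every element of $\mathcal C_-$ in at least $m/10$ places.
- Any $\lfloor m/10\rfloor$ coordinates of a uniform element of either set are independent uniform signs.

Let $c_0>0$ be a sufficiently small constant depending on $l$. The constants $C$ in steps (ii)–(iv) do not depend on $c_0$. Put
$$k=\lceil16(l+9)\log(1/\varepsilon)\rceil,\qquad\eta=\frac{8k\varepsilon}{c_0^3},\qquad\kappa=\frac{c_0\eta}{\sqrt k},\qquad\kappa'=\frac{c_0\kappa^2}\eta=8\varepsilon .$$
We treat two regimes together.

- **(A)** $s=1/k$, $\tau=40k^3\eta^2$, $m=1$, $\mathcal C_+=\{1\}$, $\mathcal C_-=\{-1\}$, and $n=\lfloor\tau^{-2}\rfloor$.
- **(B)** $s=\eta\sqrt{40k}$, $\tau=1$, $m=\lfloor s^{-l}/k\rfloor$, $\mathcal C_\pm$ as in Lemma 14, and $n=\lfloor m/10\rfloor$.

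Set $\lambda=\sqrt s$ and $T=\lfloor1/(\eta\lambda)\rfloor$. For small $\varepsilon$, both regimes satisfy
$$s^2\tau=40k\eta^2,\qquad\tau\le1,\qquad km\le s^{-l},\qquad2\eta\le s\le1,\qquad\lambda\ge6\eta .$$
We show that $n(T-1)$ calls do not suffice. This number is $\widetilde\Omega(\varepsilon^{-5})$ in (A) and $\widetilde\Omega(\varepsilon^{-l-3/2})$ in (B).

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Fix a smooth $\omega$ with $|\omega|\le4$ and bounded first and second derivatives, such that $\omega(t)=t$ on $[-3,3]$.

**(ii) The outer functional.** Choose $km$ distinct points $y_h$ from a grid of spacing $10s$ in $[4,14]^l$. Split the indices $h$ into $k$ groups of size $m$, and let $i(h)$ be the group of $h$. Let $e_1$ be the first coordinate vector.

For a word $\mathbf c\in\{\pm1\}^{km}$, let $\nu_{\mathbf c}$ be the law of $\varsigma(y_h+s\xi e_1)$. Here $h$ is uniform, $\varsigma$ is an independent uniform sign, and given $h$, the variable $\xi$ takes the values $-3,-1,1,3$ with probabilities
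$$\tfrac18(1-\tau\mathbf c_h),\qquad\tfrac38(1+\tau\mathbf c_h),\qquad\tfrac38(1-\tau\mathbf c_h),\qquad\tfrac18(1+\tau\mathbf c_h).\tag{7}$$
Whatever $\mathbf c_h$ is, $\xi$ has conditional mean $0$ and variance $3$. Call the $8km$ possible points *sites*. Distinct sites are at least $2s$ apart.

For $u\in\{\pm k^{-1/2}\}^k$, let $\mathcal C_u$ be the set of words whose $i$-th group lies in $\mathcal C_{\mathrm{sign}(u_i)}$ for every $i$. If $\mathbf c\in\mathcal C_u$ and $\mathbf c'\in\mathcal C_{u'}$ with $u\ne u'$, the total variation distance between $\nu_{\mathbf c}$ and $\nu_{\mathbf c'}$ is at least $\tau/(10k)$. Therefore
$$W_2(\nu_{\mathbf c},\nu_{\mathbf c'})\ge2s\sqrt{\tau/(10k)}=4\eta.\tag{8}$$

Let $d_u(X)=\min_{\mathbf c\in\mathcal C_u}W_2(\mathrm{Law}\,X,\nu_{\mathbf c})$. This is the distance from $X$ to a subset of $L^2$. We smooth its square by the method of Lasry and Lions (1986).

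**Lemma 15.** The function
$$D_u(X)=\sup_Z\big\{\tfrac12d_u(Z)^2-\|Z-X\|_2^2\big\}$$
is law-invariant, has a $2$-Lipschitz gradient, and satisfies $\frac12d_u^2\le D_u\le d_u^2$.

Put $\beta_u=1-\chi(D_u/(2\eta^2))$. It equals $1$ where $d_u\le\eta$ and $0$ where $d_u\ge\sqrt3\eta$. Since $D_u\ge0$, we have $\|\nabla D_u\|_2^2\le4D_u$. So $\nabla\beta_u$ has norm at most $C/\eta$ and Lipschitz constant at most $C/\eta^2$.

Next define
$$\psi_u(y)=\sum_{p}k\,u_{i(h)}\,\varsigma\,\langle e_1,y-p\rangle\big(1-\chi(\|y-p\|/s)\big),\qquad f_0(X)=-\kappa\sum_u\beta_u(X)\,\mathbb E\psi_u(X),$$
where the first sum runs over the sites $p=\varsigma(y_h+s\xi e_1)$.

The terms of $\psi_u$ have disjoint supports. Thus $\psi_u$ vanishes at all sites, $\|\nabla\psi_u\|\le C\sqrt k$, and $\|\nabla^2\psi_u\|\le C\sqrt k/s$. In particular, $|\mathbb E\psi_u(X)|\le C\sqrt k\,d_u(X)$. By (8), the open sets $\{d_u<2\eta\}$ are disjoint. The product rule therefore gives
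$$|f_0|\le Cc_0\eta^2,\qquad\|\nabla f_0\|_2\le Cc_0\eta,\qquad\mathrm{Lip}(\nabla f_0)\le Cc_0.\tag{9}$$
If $\xi$ follows (7) with $\mathbf c\in\mathcal C_u$, and $a\in\mathbb R^k$ has $\|a\|\le\eta$, then
$$f_0\big(\varsigma(y_h+(s\xi+a_{i(h)})e_1)\big)=-\kappa\langle u,a\rangle.\tag{10}$$
Indeed, here $d_u\le\eta$, every value is within $s/2$ of its site, and each group has mass $1/k$.

It remains to make the functional convex and $L^1$-Lipschitz. Let $R_0=14\sqrt l+10$ and $c_1=1/(8R_0)$. Define
$$F(X)=c_1\|X-\mathbb EX\|_2^2+f_0(X-\mathbb EX),$$
$$f(X)=\langle e_1,\mathbb EX\rangle+\inf_Z\big\{F(X-Z)+\|Z\|_1\big\}.$$
For small $c_0$, (9) shows that $F$ is convex, bounded below, and has a $4c_1$-Lipschitz gradient.

The infimum in $f$ is convex, law-invariant, $1$-Lipschitz in $L^1$, and unchanged when a constant is added to $X$. It is also $4c_1$-weakly concave, as an infimum of such functions. So $f$ is smooth and convex, with $M_f=2$. For $l=1$ it is cash-additive. It is also monotone, because $X\le X'$ implies
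$$f(X')-f(X)\ge\mathbb E(X'-X)-\|X'-X\|_1=0 .$$

Suppose $X$ takes finitely many values, all within $R_0$ of $\mathbb EX$. Translation invariance gives $\mathbb E\nabla F(X)=0$. Lemma 13 then gives $\|\nabla F(X)\|_\infty\le4c_1\cdot2R_0=1$. By convexity, the infimum is attained at $Z=0$, so
$$f(X)=\langle e_1,\mathbb EX\rangle+F(X).\tag{11}$$

**(iii) The inner maps.** For $j=1,\dots,T$ independently, draw $u_j$ uniformly from $\{\pm k^{-1/2}\}^k$ and then $\mathbf c^j$ uniformly from $\mathcal C_{u_j}$. These draws determine the instance.

A sample is $w=(\varsigma,h,\xi_1,\dots,\xi_T)$. Given $h$, the $\xi_j$ are independent and follow (7) with the words $\mathbf c^j$. The decision variable is $x=(a,z_1,\dots,z_T)\in(\mathbb R^k)^{T+1}$, and $x_0=0$.

Write $\cos(z,u)=\langle z,u\rangle/\|z\|$, with $\cos(0,u)=0$. Let $G_u(z)=\chi(\|z\|)\,\chi(\cos(z,u))$. Define
$$\theta_0=1,\qquad\theta_j=G_{u_j}(z_j/\lambda)^2,\qquad\pi_j=\theta_{j-1}\Big(1-\chi\Big(\sum_{i\ge j}\theta_i\Big)\Big).$$
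The gate $\theta_j$ records completion of stage $j$, and $\pi_j$ selects the current stage.

**Lemma 16.** We have $\sum_j\pi_j\le2$. Along any unit direction, $\sum_j|\pi_j'|\le C/\lambda$ and $\sum_j|\pi_j''|\le C/\lambda^2$.

Let $\rho:\mathbb R\to\mathbb R$ vanish on $(-\infty,\eta]$ and have derivative $\min\{1,r/\eta-1\}$ at $r\ge\eta$. Put $\tilde\rho(r)=\rho(r)-\rho(r-\lambda)$ and $\Gamma(t)=(2t-1)_+^2$. The potential of one stage is
$$H_u(z)=\eta\big[\rho(\|z\|)-2\tilde\rho(\|z\|)\,\Gamma(\cos(z,u))\big].$$

**Lemma 17.** We have $H_u\ge-2\eta\lambda$, $\|\nabla H_u\|\le C\eta$ and $\mathrm{Lip}(\nabla H_u)\le C$. Moreover:

1. If $\|\nabla H_u(z)\|<\eta/2$, then $\|z\|<3\eta$ or $G_u(z/\lambda)=1$.
2. If $\|z\|<3\eta$, then $\|\nabla H_u(z)-\kappa'u\|\ge\kappa'/4$.

Let $Q$ be the Huber function, with $Q(0)=0$ and $\nabla Q(a)=a/\max\{1,\|a\|\}$. Define
$$K(x)=-\kappa'\eta\sum_j\pi_j\,G_{u_j}(a/\kappa)\,\omega\big(\langle u_j,z_j\rangle/\eta\big),$$
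$$Y_w(x)=\varsigma\Big(y_h+\Big[\omega(a_{i(h)})+s\sum_j\pi_j\xi_j\Big]e_1\Big),$$
$$V(x)=\mathbb E\|Y_w(x)\|^2=\frac1{km}\sum_h\|y_h+\omega(a_{i(h)})e_1\|^2+3s^2\sum_j\pi_j^2,$$
$$g_w(x)=Y_w(x)+\Big[Q(a)+\sum_jH_{u_j}(z_j)+K(x)-c_1V(x)\Big]e_1 .$$
Note that $V$ does not involve the words $\mathbf c^j$. Also $\mathbb EY_w=0$ and $\|Y_w\|\le R_0$. Hence (11) gives
$$\Phi(x)=Q(a)+\sum_jH_{u_j}(z_j)+K(x)+f_0(Y(x)).\tag{12}$$

We now check the assumptions.

- By Lemma 16 and $s=\lambda^2$, the first two derivatives of $Y_w$ and $V$ are bounded by $C$.
- Since $\kappa\le\eta\le\lambda$, the derivative of $K$ of order $i\in\{0,1,2\}$ is bounded by $C\kappa'\eta\kappa^{-i}=Cc_0\kappa^{2-i}$.
- The separable sum $\sum_jH_{u_j}(z_j)$ has a $C$-Lipschitz gradient of norm at most $C\eta\sqrt T\le C$. It vanishes at $0$ and is at least $-2\eta\lambda T\ge-2$.

So Assumptions 2 and 3 hold with parameters depending only on $l$. For small $c_0$ we also have
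$$\|\nabla K\|\le\kappa/8,\qquad\|\nabla(f_0\circ Y)\|\le\eta/8,\qquad\kappa'/4\le\kappa/8\le\eta/8.\tag{13}$$

**(iv) A small gradient forces $\theta_T=1$.** Suppose $\|\nabla\Phi(x)\|<\kappa'/4=2\varepsilon$. By (12) and (13), $\|a\|<\eta/2$ and $\|\nabla H_{u_j}(z_j)\|<\eta/2$ for every $j$. By Lemma 17(1), each $j$ has either $\theta_j=1$, or $\|z_j\|<3\eta\le\lambda/2$ and hence $\theta_j=0$.

Assume $\theta_T=0$, and let $j-1$ be the last index with $\theta_{j-1}=1$. Then $\pi_j=1$ and all other $\pi_i$ vanish. Each $\pi_i$ is at an extreme value of $[0,1]$, so every $\nabla\pi_i$ vanishes at $x$. By (10),
$$\nabla_a\Phi(x)=a-\kappa u_j+\nabla_aK(x).$$
Thus $\|a-\kappa u_j\|\le\kappa/4$, which implies $G_{u_j}(a/\kappa)=1$.

The vector $Y$ depends on $z_j$ only through the $\pi_i$. Therefore
$$\nabla_{z_j}\Phi(x)=\nabla H_{u_j}(z_j)-\kappa'u_j .$$
By Lemma 17(2), this has norm at least $\kappa'/4$, a contradiction. We conclude that
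$$\cos(z_T,u_T)<1/2\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge2\varepsilon.\tag{14}$$

**(v) Each stage costs $n$ calls.** Obtain $g_w^{[j]}$ from $g_w$ by setting $\theta_i$, $\Gamma(\cos(z_i,u_i))$ and $G_{u_i}(a/\kappa)$ to zero for all $i\ge j$. This map depends only on $u_1,\dots,u_{j-1}$ and $\varsigma,h,\xi_1,\dots,\xi_j$. It agrees with $g_w$ in a neighborhood of any $x$ that satisfies
$$\cos(a,u_j)<1/2\qquad\text{and}\qquad\cos(z_i,u_i)<1/2\ \text{ for all }i\ge j.\tag{15}$$

Divide the calls into phases $1,\dots,T-1$ of $n$ calls each. In the *ideal run*, phase $j$ is answered using $g_w^{[j]}$. If every query of the ideal run satisfies (15) for its phase, then the real and ideal runs coincide, by induction on the calls.

Consider a query in phase $j$ of the ideal run. It is independent of $u_i$ for $i>j$. By Hoeffding's inequality, each condition in (15) with $i>j$ fails with probability at most $e^{-k/8}$.

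For the two conditions involving $u_j$, condition on the algorithm's random seed, on $(\varsigma,h)$ for all samples, and on all variables of the other stages. The query then depends on stage $j$ only through the values $\xi_j$ of at most $n$ adaptively chosen samples.

- In regime (B), the probability of any given sequence of these values depends on at most $n$ coordinates of $\mathbf c^j$. By Lemma 14, its average over $\mathbf c^j\in\mathcal C_{u_j}$ does not depend on $u_j$. So the query is independent of $u_j$, and the bound $e^{-k/8}$ applies again.

- In regime (A), compare with the experiment in which the values $\xi_j$ follow (7) with $\tau=0$. There, the failure probability is at most $e^{-k/8}$. Each newly observed value multiplies the likelihood ratio by $1+\tau$ or $1-\tau$, with equal conditional probabilities. So the second moment of this ratio is at most $(1+\tau^2)^n\le e$. By Cauchy–Schwarz, the true failure probability is at most $2e^{-k/16}$.

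The output of the ideal run is independent of $u_T$. It therefore satisfies the premise of (14), except with probability $e^{-k/8}$.

There are at most $nT(T+1)+1\le3\varepsilon^{-l-8}$ failure events, and $e^{-k/16}\le\varepsilon^{l+9}$. Hence the real output has $\|\nabla\Phi(\widetilde x)\|\ge2\varepsilon$ with probability at least $1-6\varepsilon$. By averaging, some fixed choice of $(u_j,\mathbf c^j)_{j\le T}$ has the same property. The functional $f$ does not depend on this choice, and $d=k(T+1)=\widetilde{\mathcal O}(\varepsilon^{-3/2})$. ∎

## B Detailed Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 6

For $\alpha\in[0,1]$, Assumption 3 gives
$$\|g_w(\alpha x+(1-\alpha)x')-\alpha g_w(x)-(1-\alpha)g_w(x')\|\le\tfrac{L_g}2\alpha(1-\alpha)\|x-x'\|^2 .$$
Combine this with $\|g_w(x)-g_w(x')\|\le M_g\|x-x'\|$ and Assumption 4. It follows that $\Phi$ is $L_\Phi$-weakly convex or $L_\Phi$-weakly concave, according to $f$.

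In the weakly concave case, let $p\ne0$ be a supergradient at $x$. Then
$$\Phi(x-rp/\|p\|)\le\Phi(x)-r\|p\|+L_\Phi r^2/2 .$$
Definition 5 gives $\|p\|\le\varepsilon/2+L_\Phi r/2\le\varepsilon$.

In the weakly convex case, $\Psi(y)=\Phi(y)+\frac{L_\Phi}2\|y-x\|^2$ is convex. Definition 5 therefore gives
$$\Psi(y)\ge\Phi(x)-\tfrac\varepsilon2\max\{r,\|y-x\|\}\qquad\text{for all }y.$$
Let $\hat x$ attain the minimum in the envelope, and put $D=\|\hat x-x\|$. Then $\Psi(\hat x)+\frac{L_\Phi}2D^2\le\Phi(x)$, so $L_\Phi D^2\le\varepsilon\max\{r,D\}$. Hence $D\le\varepsilon/L_\Phi$, and the gradient of the envelope has norm $2L_\Phi D\le2\varepsilon$. ∎

### B.2 Proof of Lemma 7

The argument is a finite version of the weak transport duality of Gozlan et al. (2017).

Replacing $f$ by $-f$ if necessary, assume that $f$ is weakly convex. Let $y_0$ be the center of the ball. For random vectors with values in $\Omega\cap B(y_0,R)$, the functional
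$$F(X)=f(X)+\tfrac{L_f}2\|X-y_0\|_2^2$$
is convex and $M$-Lipschitz in $L^1$, where $M=M_f+L_fR$.

By approximation in $W_1$, we may assume that $\mu$ is uniform on points $y_1,\dots,y_n$ and $\nu$ is uniform on points $y_1',\dots,y_n'$. Every doubly stochastic matrix $P$ is an average of permutation matrices. Convexity and law invariance therefore give $F(Py')\le F(y')$. By the minimax theorem,
$$F(\mu)-F(\nu)\le\frac Mn\min_P\sum_i\|y_i-(Py')_i\|=\frac Mn\max_{\|v_i\|\le1}\Big[\sum_i\langle v_i,y_i\rangle-\max_P\sum_{i,j}P_{ij}\langle v_i,y_j'\rangle\Big].$$

Fix the $v_i$. By linear programming duality there are numbers $\alpha_i$ such that the inner maximum equals $\sum_i\alpha_i+\sum_j\phi(y_j')$, where
$$\phi(y)=\max_i\{\langle v_i,y\rangle-\alpha_i\}\in\mathcal V.$$
Also $\langle v_i,y_i\rangle\le\alpha_i+\phi(y_i)$. So the bracket is at most $n\int\phi\,d(\mu-\nu)$, and $F(\mu)-F(\nu)\le M\|\mu-\nu\|_{\rm cx}$.

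On the ball, $\frac{L_f}2\|y-y_0\|^2$ agrees with a convex $L_fR$-Lipschitz function. Removing it costs at most $L_fR\|\mu-\nu\|_{\rm cx}$. Exchanging $\mu$ and $\nu$ completes the proof. ∎

### B.3 Proof of Lemma 12

We use the theorem of Bronshtein (1976). It states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^p$, $p\ge1$, have sup-norm entropy at most $C\gamma^{-p/2}$.

Center $Q$ at the origin and normalize $\phi(0)=0$. Bronshtein's theorem immediately bounds the entropy in the lemma by
$$C\gamma^{-l/2}.\tag{16}$$
If $\gamma\ge s$, the zero function is a cover. So assume $\gamma<s$. We obtain a second bound by keeping the conjugate of $\phi$ only on a few hyperplanes.

For $p\in[-1,1]^l$, let $\phi^*(p)=\max_{y\in Q}\{\langle p,y\rangle-\phi(y)\}$. This function is convex, bounded by $C$ and $C$-Lipschitz. For $y\in Q$,
$$\phi(y)=\max_{p\in[-1,1]^l}\{\langle p,y\rangle-\phi^*(p)\}.$$
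Put $n=\lceil4\sqrt l\,s/\gamma\rceil$, and cut $[-1,1]^l$ into $n^l$ equal cubes. Let $\mathcal W$ be the union of their boundaries. It consists of $l(n+1)$ slices of dimension $l-1$. Define
$$\hat\phi(y)=\max_{p\in\mathcal W}\{\langle p,y\rangle-\phi^*(p)\}.$$

Fix $y\in Q$, and let a maximizer $p^*$ for $\phi(y)$ lie in the small cube $A$. For any $p\in\mathcal W$, the segment from $p^*$ to $p$ meets $\partial A$. By concavity, the objective at the meeting point is at least its value at $p$. So some maximizer for $\hat\phi(y)$ also lies in $A$.

Maximizers are subgradients. Hence, almost everywhere on $Q$,
$$\|\nabla\phi-\nabla\hat\phi\|\le2\sqrt l/n\le\gamma/(2s).$$
Increments of $\phi$ and $\hat\phi$ over distance at most $s$ therefore differ by at most $\gamma/2$.

Knowing $\phi^*$ to accuracy $\gamma/4$ on every slice determines the increments of $\hat\phi$ to accuracy $\gamma/2$. Each slice contributes entropy at most $C\gamma^{-(l-1)/2}$ if $l\ge2$, and at most $C\log(2/\gamma)$ if $l=1$. The entropy in the lemma is therefore at most
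$$Cs\,\gamma^{-(l+1)/2}\log(2/\gamma).\tag{17}$$
The geometric mean of (16) and (17) gives the claim. ∎

### B.4 Proof of Lemma 13

Let $U=\nabla F(X)$, and let $y,y'$ be atoms of $X$, possibly equal. Take $p$ in the essential range of $U$ on $\{X=y\}$, and $p'$ in its essential range on $\{X=y'\}$.

For $\gamma>0$, choose disjoint subsets of these two events, of equal positive measure, on which $U$ is within $\gamma$ of $p$ and of $p'$ respectively. Let $\iota$ be a measure-preserving involution that swaps the two subsets and fixes everything else.

Law invariance gives $\nabla F(X\circ\iota)=U\circ\iota$. Hence $\|U\circ\iota-U\|_2\le L\|X\circ\iota-X\|_2$, which implies
$$\|p-p'\|\le L\|y-y'\|+2\gamma .$$
Let $\gamma\to0$. The case $y=y'$ shows that $U=v(X)$, and the general case shows that $v$ is $L$-Lipschitz. Two finitely valued vectors with the same law differ by a measure-preserving bijection, up to null sets. So $v$ depends only on the law. ∎

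### B.5 Proof of Lemma 14

Take a uniformly random subspace of $\mathbb F_2^{m+1}$ of dimension $\lfloor(m+1)/2\rfloor$. A fixed nonzero vector lies in it with probability at most $2^{-m/2}$, and the same holds for its dual. For large $m$, fewer than $2^{0.48m}$ vectors have weight at most $m/10+1$. So some linear code and its dual both have minimum distance greater than $m/10+1$.

Split this code according to its first coordinate, delete that coordinate, and write bits as signs. The distance of the code gives the first property. The dual distance makes any $\lfloor m/10\rfloor+1$ coordinates of a uniform codeword independent and uniform. Conditioning on the first coordinate gives the second property. ∎

### B.6 Proof of Lemma 15

Taking $Z=X$ gives $D_u\ge d_u^2/2$. The triangle inequality gives
$$D_u\le\sup_{t\ge0}\{\tfrac12(d_u+t)^2-t^2\}=d_u^2 .$$
Optimizing first over $Z$ with a given law replaces $\|Z-X\|_2$ by a Wasserstein distance. So $D_u$ is law-invariant.

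The function $D_u(X)+\|X\|_2^2$ is a supremum of affine functions, and hence convex. The same holds for $\Sigma(Z)=\frac12\|Z\|_2^2-\frac12d_u(Z)^2$. Therefore
$$\|X\|_2^2-D_u(X)=\inf_Z\big\{\Sigma(Z)+\tfrac12\|2X-Z\|_2^2\big\}$$
is also convex. Thus $D_u$ is $2$-weakly convex and $2$-weakly concave. It is locally bounded and hence continuous, so its gradient is $2$-Lipschitz. ∎

### B.7 Proof of Lemma 16

Put $\Theta_j=\sum_{i\ge j}\theta_i$, and let $j_0\ge1$ be the least index with $\Theta_{j_0}\le3/4$. For $j<j_0$, the function $\pi_j$ vanishes near $x$. If there is no such $j_0$, all $\pi_j$ vanish near $x$. Otherwise $\sum_{j\ge j_0-1}\theta_j\le2$, which gives the first claim.

The first two derivatives of $G_u$ are bounded by absolute constants. Consider a unit direction whose $z_j$-block is $v_j$. Along it,
$$|\theta_j'|\le C\sqrt{\theta_j}\,\|v_j\|/\lambda,\qquad|\theta_j''|\le C\|v_j\|^2/\lambda^2 .$$
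By Cauchy–Schwarz, $\sum_{j\ge j_0-1}|\theta_j'|\le C/\lambda$. Also $\sum_j|\theta_j''|\le C/\lambda^2$. In particular, $|\Theta_j'|\le C/\lambda$ and $|\Theta_j''|\le C/\lambda^2$ for $j\ge j_0$. Apply the product rule to $\pi_j=\theta_{j-1}(1-\chi(\Theta_j))$ and sum over $j\ge j_0$. ∎

### B.8 Proof of Lemma 17

The function $H_u$ vanishes for $\|z\|\le\eta$, where the claims are immediate. Otherwise write $r=\|z\|$, $\hat z=z/r$ and $t=\langle u,\hat z\rangle$.

We have $0\le\tilde\rho\le\min\{r,\lambda\}$ and $0\le\rho',\tilde\rho'\le1$. Both derivatives are $1/\eta$-Lipschitz. The first two derivatives of $\Gamma(t)$ in $z$ are bounded almost everywhere by $C/r$ and $C/r^2$. These facts give the three global bounds.

The gradient splits into orthogonal radial and tangential parts:
$$\nabla H_u(z)=\eta\big[\rho'-2\tilde\rho'\,\Gamma(t)\big]\hat z-2\eta\,\frac{\tilde\rho}r\,\Gamma'(t)\,(u-t\hat z),\qquad\|u-t\hat z\|=\sqrt{1-t^2}.$$

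*Part 1.* Let $r\ge3\eta$, so that $\rho'=1$ and $\rho/r\ge1/2$. If $t\le3/4$, then $\Gamma\le1/4$ and the radial part is at least $\eta/2$. If $t>3/4$ and $r\ge\lambda$, then $G_u(z/\lambda)=1$. In the remaining case $t>3/4$ and $r<\lambda$, so $\tilde\rho=\rho$ near $r$.

- If $t\le0.95$, then $\Gamma'\ge2$ and $\sqrt{1-t^2}>0.3$. The tangential part has norm at least $0.6\eta$.
- If $t>0.95$, then $\Gamma>0.8$. The radial part is at most $-0.6\eta$.

*Part 2.* Here $\tilde\rho=\rho$ near $r$. The tangential part of $\nabla H_u-\kappa'u$ equals $-b(u-t\hat z)$ for some $b\ge\kappa'$. This proves the claim when $|t|\le0.95$.

The radial part is $\eta\rho'(1-2\Gamma)-\kappa't$. It is at most $-0.95\kappa'$ when $t>0.95$, and at least $0.95\kappa'$ when $t<-0.95$. ∎
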